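# Jeffreys priors for mixture estimation: a characterization of properness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grazian and Robert stated that the Jeffreys prior of a univariate location-scale mixture has an improper posterior. We give a necessary and sufficient condition for properness when the components belong to a regular exponential family of any dimension. Under a local identifiability condition, which the usual continuous and count families satisfy, the posterior is proper for one sample, or for all samples, exactly when the Jeffreys prior of a single component is proper. For components with unknown locations and general kernels, we obtain the exact rate at which the marginal likelihood diverges. Two examples show that the equivalence can fail without the identifiability condition or without the exponential structure.

**Keywords:** Noninformative prior, mixture of distributions, exponential family, Fisher information, improper posterior.

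## 1. Introduction

Finite mixtures have a large Bayesian literature, for which McLachlan and Peel (2000) and Frühwirth-Schnatter (2006) are standard references. A recurring obstacle in the analysis of the model

$$
g(x)=\sum_{i=1}^k p_i f_{\theta_i}(x),\qquad p_i>0,\quad \sum_{i=1}^k p_i=1,\quad k\ge 2, \tag{1}
$$

is the choice of a default prior. The likelihood stays bounded away from zero when one component leaves the data and the others remain in place. Independent improper priors on the $\theta_i$ therefore give an improper posterior. Known remedies constrain the allocations (Diebolt and Robert, 1994; Wasserman, 2000), or confine the improper part of the prior to a global location and scale (Mengersen and Robert, 1996; Kamary et al., 2018).

The Jeffreys prior of (1) is not a product over components, so this argument does not apply to it. Grazian and Robert (2015, Theorem 3.1) state that its posterior is nevertheless improper for univariate Gaussian mixtures with all parameters unknown. Grazian and Robert (2018, Theorem 3.1) state the same for location-scale components. To our knowledge these are the most general statements available. Both proofs treat Gaussian components, bound the Fisher determinant from above by Hadamard's inequality, and argue that the bound is not integrable. Improperness, however, requires a lower bound. The distinction matters, because the information lost by mixing can turn an improper Jeffreys prior into a proper one.

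Our main result, Theorem 3.1, determines when the posterior is proper for regular exponential families of any dimension whose mixtures are locally identifiable. It is proper if and only if the Jeffreys prior of a single component is proper. The answer does not depend on the sample, on $k$, or on whether the weights are known. Improperness follows for multivariate Gaussian, gamma, Dirichlet, Wishart and Poisson mixtures, among others, while some other families have proper posteriors for every $k$. Theorem 3.2 treats general kernels with unknown locations. It proves the location-scale statement in every dimension and gives the rate of divergence with its constant.

Section 2 sets out the model and reviews related work. Section 3 derives bounds on the Jeffreys prior and then the results on the posterior. Section 4 presents two mixtures whose Jeffreys prior is proper although that of their components is not. Section 5 concludes.

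## 2. Jeffreys priors for mixtures of exponential families

The prior of Jeffreys (1946) is the square root of the determinant of the Fisher information. For mixtures it is rarely explicit. Bernardo and Girón (1988) study the case where only the weights are unknown, and Rubio and Steel (2014) treat two components with disjoint supports. Figueiredo and Jain (2002) replace the information by that of the complete data, in which the allocations are observed. For a single one-dimensional exponential family, Grünwald and Harremoës (2009) relate properness to the integrability of $\sup_\theta f_\theta$ and to atoms at the ends of the support. Both notions reappear in Lemma 3.5 below.

We identify an observation with its sufficient statistic, which changes neither the information nor the posterior. Let $\nu$ be a measure on $\mathbb R^d$ that is not concentrated on an affine hyperplane, and let

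$$
f_\theta(x)=e^{\theta\cdot x-\psi(\theta)},\qquad \psi(\theta)=\log\int e^{\theta\cdot x}\,d\nu(x),\qquad \Theta=\{\psi<\infty\}.
$$

The family is assumed *regular*, meaning that $\Theta$ is nonempty and open. Its Jeffreys density is $j(\theta)=\{\det\nabla^2\psi(\theta)\}^{1/2}$. Let $C$ be the closed convex hull of the support of $\nu$. We call the family *polyhedral* if $C$ is a bounded polytope and every vertex of $C$ is an atom of $\nu$.

A sample is any sequence $x_1,\dots,x_n$ in $C$, with $n\ge0$, and its likelihood is $L=\prod_l g(x_l)$. Put $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$. We write $\pi^J(p,\boldsymbol\theta)$ for the Jeffreys density of (1), and $\pi^J_p(\boldsymbol\theta)$ for the Jeffreys density when the weights are known. These densities are not normalized. A prior or posterior is proper when its integral is positive and finite.

It is convenient to regard Jeffreys densities as volumes. For a positive function $q$, put

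$$
\langle a,b\rangle_q=\int\frac{ab}{q}\,d\nu,\qquad V_q(h_1,\dots,h_r)=\{\det(\langle h_a,h_b\rangle_q)_{a,b}\}^{1/2}.
$$

Thus $V_q$ is the norm of $h_1\wedge\dots\wedge h_r$. It decreases when $q$ increases. Appending a function $h$ to the list multiplies it by at most $\|h\|_q$, which is Hadamard's inequality. If

$$
B_\theta=(f_\theta,\partial_1f_\theta,\dots,\partial_df_\theta),
$$

with derivatives taken in $\theta$, then $j(\theta)=V_{f_\theta}(B_\theta)$. We use the following local identifiability condition.

**Condition $(H_m)$.** There are $\alpha_1,\dots,\alpha_m\in\Theta$ such that the $m(d+1)$ functions in $B_{\alpha_1},\dots,B_{\alpha_m}$ are linearly independent in $L^1(\nu)$.

By (2) below, this says exactly that the Jeffreys prior of the $m$-component mixture is not identically zero.

## 3. Properness of priors and posteriors

### 3.1 Bounds on the Jeffreys prior

#### 3.1.1 An upper bound and a condition for positivity

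The upper bound is an instance of the missing information principle (Louis, 1982), which Grazian and Robert (2018) apply to the weights.

**Lemma 3.1.** *For all $p$ and $\boldsymbol\theta$,*

$$
\pi^J(p,\boldsymbol\theta)=\Big(\prod_i p_i^{d}\Big)V_g(B_{\theta_1},\dots,B_{\theta_k}), \tag{2}
$$

$$
\Big(\prod_i p_i^{1/2}\Big)\pi^J(p,\boldsymbol\theta)\le\pi^J_p(\boldsymbol\theta)\le\prod_i p_i^{d/2}j(\theta_i). \tag{3}
$$

*Proof.* Write $f_i=f_{\theta_i}$. The density $\pi^J$ is the volume $V_g$ of the derivatives of $g$, namely $f_i-f_k$ for $i<k$ and the coordinates of $p_i\nabla f_i$ for $i\le k$. These functions integrate to zero, so they are orthogonal to the unit vector $g$. Appending $g$ therefore leaves the volume unchanged. The passage from $(f_1-f_k,\dots,f_{k-1}-f_k,g)$ to $(f_1,\dots,f_k)$ has determinant one, which gives (2).

Removing $f_1,\dots,f_k$ from the list in (2) gives $\pi_p^J$. The first inequality in (3) follows because $\|f_i\|_g^2\le1/p_i$. For $u_1,\dots,u_k\in\mathbb R^d$, the Cauchy–Schwarz inequality gives

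$$
\frac{(\sum_i p_i\,u_i\cdot\nabla f_i)^2}{g}\le\sum_i p_i\frac{(u_i\cdot\nabla f_i)^2}{f_i}.
$$

Integrating and taking determinants proves the second inequality. ∎

The next lemma verifies $(H_m)$ for the usual families. Its proof is a simple case of the tropical method of Draisma (2008).

**Lemma 3.2.** *Condition $(H_m)$ holds for every $m$ in each of the following cases:*

1. *$\nu$ gives zero mass to every affine hyperplane;*
2. *$d=1$ and the support of $\nu$ is infinite;*
3. *the support of $\nu$ is $\mathbb N^d$.*

*Proof.* Let $x^{(1)}$ denote the first coordinate of $x$. In each case there are $-\infty=a_0<a_1<\dots<a_m=\infty$ such that every slab $\{a_{i-1}<x^{(1)}<a_i\}$ contains $d+1$ affinely independent support points. In the first case, any slabs of positive mass will do.

Form the square matrix whose rows are the functions $e^{\alpha_i\cdot x}(1,x)$, $i\le m$, evaluated at these $m(d+1)$ points. Its determinant is analytic in $\alpha\in(\mathbb R^d)^m$. Among the functions $\lambda_i(s)=\sum_{h=1}^{i-1}(s-a_h)$, the function $\lambda_i$ is strictly the largest on $(a_{i-1},a_i)$.

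Take $\alpha_i=r(i-1)e_1$ and rescale the rows so that the exponential factors become $\exp\{r\lambda_i(x^{(1)})\}$. Divide each column by its largest exponential factor. As $r\to\infty$, the matrix tends to a block diagonal matrix with invertible blocks. The determinant is therefore not identically zero, so it is nonzero somewhere in the open set $\Theta^m$.

The functions $e^{\alpha_i\cdot x}(1,x)$ span the same space as $B_{\alpha_i}$. A continuous function that vanishes $\nu$-almost everywhere vanishes on the support, so $(H_m)$ follows. ∎

#### 3.1.2 One component free

For the lower bound, we keep all components but one in a compact set. For $\alpha\in\Theta^m$, define

$$
q=f_\theta+\sum_{i=1}^m f_{\alpha_i},\qquad j_\alpha(\theta)=V_q(B_\theta).
$$

Then $\int q\,d\nu=m+1$ and $j_\alpha\le j$.

As $\theta$ moves, the span of $B_\theta$ may approach the span associated with any given $k-1$ components, and the volume in (2) then degenerates. The next lemma shows that this cannot happen simultaneously for all choices of $k-1$ components out of $k+d$.

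**Lemma 3.3.** *Assume $(H_m)$ with $m=k+d$. There is a product $U=U_1\times\dots\times U_m$ of closed balls of positive radius in $\Theta$, on which $B_{\alpha_1},\dots,B_{\alpha_m}$ are linearly independent, with the following property. For every $p$ there is $c>0$ such that*

$$
\sum_{S\subset\{1,\dots,m\},\ |S|=k-1}\pi^J\big(p,(\alpha_S,\theta)\big)\ \ge\ c\,j_\alpha(\theta)\qquad(\alpha\in U,\ \theta\in\Theta), \tag{4}
$$

*where $\alpha_S$ lists the $\alpha_i$, $i\in S$, in increasing order of $i$.*

*Proof.* Let $h_1,\dots,h_{m(d+1)}$ list the functions in the blocks $B_{\alpha_1},\dots,B_{\alpha_m}$. They depend continuously on $\alpha$ in $L^1(\nu)$. By $(H_m)$ we can choose $U$ and $c_1>0$ such that $\|\sum_r u_rh_r\|_{L^1}\ge c_1$ for all $\alpha\in U$ and all unit vectors $u$. By the Cauchy–Schwarz inequality and $q\ge f_{\alpha_i}$,

$$
\frac{c_1^2}{m+1}\le\Big\|\sum_r u_rh_r\Big\|_q^2\le\sum_{i=1}^m\{1+\operatorname{tr}\nabla^2\psi(\alpha_i)\}\le c_2, \tag{5}
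$$

where $c_2$ does not depend on $\alpha\in U$ or on $\theta$.

Work in the space spanned by the $h_r$ and $B_\theta$, with inner product $\langle\cdot,\cdot\rangle_q$. Let $A$ be a linear map that sends the $h_r$ to an orthonormal basis of their span and fixes the orthogonal complement. By (5), $A$ and $A^{-1}$ are uniformly bounded. Hence $A$ changes the volume of any list of at most $k(d+1)$ vectors by a factor bounded away from zero and infinity.

Complete $(Ah_r)$ to an orthonormal basis. For a set $I$ of $d+1$ basis indices, let $\omega_I$ be the corresponding minor of the coordinate matrix of $AB_\theta$. The Cauchy–Binet formula gives

$$
V_q(AB_\theta)^2=\sum_I\omega_I^2,\qquad
V_q\big((AB_{\alpha_i})_{i\in S},AB_\theta\big)^2=\sum_{I\text{ meeting no block in }S}\omega_I^2 .
$$

A set $I$ meets at most $d+1$ of the $k+d$ blocks, so it avoids at least $k-1$ of them. Every $\omega_I^2$ therefore appears in the second sum for some $S$. Undoing $A$, we obtain

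$$
\sum_S V_q\big((B_{\alpha_i})_{i\in S},B_\theta\big)\ge c_3V_q(B_\theta)
$$

with a uniform $c_3>0$. The mixture with parameters $(p,(\alpha_S,\theta))$ has density at most $q$, so (2) gives (4). ∎

#### 3.1.3 Comparison with the prior of a single component

The ratio $j_\alpha/j$ need not be bounded away from zero. We show that $j_\alpha$ and $j$ are nevertheless integrable together. Three classical facts are used; for the first two see Schneider (2014).

- *John's theorem.* Every convex body in $\mathbb R^d$ contains an ellipsoid whose dilation by the factor $d$ about its centre contains the body.
- *Straszewicz's theorem.* A compact convex set in $\mathbb R^d$ is the closed convex hull of its exposed points.
- *A consequence of Brouwer's theorem.* Let $\Omega$ be a convex body with $0$ in its interior. A continuous map $G:\Omega\to\mathbb R^d$ with $\theta\cdot G(\theta)>0$ on $\partial\Omega$ has a zero.

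**Lemma 3.4.** *There is $\kappa>0$, depending only on $d$ and $m$, such that for every $\alpha\in\Theta^m$ and every $y$ in the interior of $C$,*

$$
\int_{\Omega_y}j_\alpha(\theta)\,d\theta\ge\kappa,\qquad\text{where }\ \Omega_y=\Big\{\theta\in\Theta: f_\theta(y)\ge\tfrac12\sup_{\eta\in\Theta}f_\eta(y)\Big\}.
$$

*Proof.* Let $\varphi:\mathbb R^d\to\mathbb R^d$ be measurable with $|\varphi|\le1$, and put $F(\theta)=\int\varphi f_\theta\,d\nu$. The matrix of inner products $\langle\cdot,\cdot\rangle_q$ between $(q,q\varphi_1,\dots,q\varphi_d)$ and $B_\theta$ has first row $(1,0,\dots,0)$ and determinant $\det\nabla F(\theta)$. Each function in the first list has squared norm at most $m+1$. The Cauchy–Schwarz inequality for exterior products gives

$$
|\det\nabla F(\theta)|\le(m+1)^{(d+1)/2}j_\alpha(\theta).
$$

By the area formula, $\int_{\Omega_y}|\det\nabla F|$ is at least the volume of $F(\Omega_y)$. It is thus enough to find $\varphi$ such that $F(\Omega_y)$ contains a ball whose radius depends only on $d$. This property is unaffected by affine changes of coordinates in $x$ and $\theta$.

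*Normalization.* Translate $x$ so that $y=0$, and put $Z(\theta)=\int e^{\theta\cdot x}d\nu$. On $\Theta$ we have $Z(\theta)=1/f_\theta(y)$. The function $Z$ is convex and, by Fatou's lemma, lower semicontinuous on $\mathbb R^d$. Since $0$ is interior to $C$, every open half-space bounded by a hyperplane through $0$ has positive mass. So $Z$ tends to infinity along every half-line, and its sublevel sets are compact.

Let $\hat\theta$ minimize $Z$, and rescale $\nu$ so that $Z(\hat\theta)=1$. Then $\Omega_y=\{Z\le2\}$. Because $\Theta$ is open and $Z$ is continuous there, $\Omega_y$ has nonempty interior and $Z=2$ on its boundary.

By John's theorem, after a linear change of coordinates $\Omega_y$ lies between the balls of radii $2$ and $2d$ about some point $a$. Put $\theta_0=(a+\hat\theta)/2$. By convexity, $Z\le3/2$ on the unit ball about $\theta_0$. Replacing $d\nu$ by $e^{\theta_0\cdot x}d\nu$ moves $\theta_0$ to the origin. We may therefore assume that

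$$
Z(\theta)\le\tfrac32\ \text{ for }|\theta|\le1,\qquad |\theta|\le4d\ \text{ on }\Omega_y .
$$

It follows that $\int e^{|x|/\sqrt d}\,d\nu\le\sum_{i=1}^d\{Z(e_i)+Z(-e_i)\}\le3d$. With $\delta=1/(12d^{3/2})$, convexity of the exponential yields

$$
\int(e^{\delta|x|}-1)\,d\nu\le\delta\sqrt d\int(e^{|x|/\sqrt d}-1)\,d\nu\le\tfrac14. \tag{6}
$$

*Choice of $\varphi$.* Take $\varphi(x)=x/|x|$, with $\varphi(0)=0$, and let $b=\frac12\int\varphi\,d\nu$. Let $\theta\in\partial\Omega_y$. Then $\int(e^{\theta\cdot x}-1)\,d\nu=2-Z(0)\ge1/2$. By (6), the set $\{\theta\cdot x\le\delta|x|\}$ contributes at most $1/4$ to this integral, so its complement contributes at least $1/4$. The integrand below is nonnegative everywhere, and restricting it to that complement gives

$$
\theta\cdot\{F(\theta)-b\}=\frac12\int\{\theta\cdot\varphi(x)\}(e^{\theta\cdot x}-1)\,d\nu\ge\frac\delta8 .
$$

If $|z-b|<\delta/(32d)$, then $\theta\cdot\{F(\theta)-z\}>0$ on $\partial\Omega_y$, so $F-z$ has a zero in $\Omega_y$. Thus $F(\Omega_y)$ contains a ball of radius $\delta/(32d)$. ∎

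**Lemma 3.5.** *If $j_\alpha$ is integrable on $\Theta$ for some $\alpha\in\Theta^m$, then the family is polyhedral.*

*Proof.* Choose a compact set $K\subset\Theta$ with $\int_{\Theta\setminus K}j_\alpha<\kappa$. By Lemma 3.4 every $\Omega_y$ meets $K$. Hence

$$
f_\theta(y)\le E(y):=2\max_{\eta\in K}f_\eta(y)\qquad(\theta\in\Theta)
$$

for $y$ in the interior of $C$, and by continuity for all $y\in C$. The set $K$ lies in the convex hull of finitely many points $\eta_i\in\Theta$. So $E(y)$ is at most a constant times $\sum_i e^{\eta_i\cdot y}$, and $E$ is $\nu$-integrable.

Suppose that $\Theta$ has a boundary point. As $\theta$ tends to it, $\psi(\theta)\to\infty$ by regularity and Fatou's lemma, so $f_\theta\to0$ pointwise. Dominated convergence then contradicts $\int f_\theta\,d\nu=1$. Therefore $\Theta=\mathbb R^d$.

For a unit vector $u$, let $h(u)=\sup_{x\in C}u\cdot x$. If $u\cdot y<h(u)$, then

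$$
1/f_{ru}(y)=\int e^{ru\cdot(x-y)}\,d\nu(x)\longrightarrow\infty\qquad(r\to\infty).
$$

By dominated convergence, the probability under $f_{ru}$ of $\{x\in C:u\cdot x=h(u)\}$ tends to one. In particular $h(u)$ is finite for every $u$, so $C$ is compact.

If $u$ exposes a point $v$ of $C$, the same limit gives $E(v)\nu(\{v\})\ge1$. Every exposed point is thus an atom, and there are at most $\int E\,d\nu$ of them. Straszewicz's theorem completes the proof. ∎

A polyhedral family may still have an improper Jeffreys prior. In that case the comparison comes from doubling the natural parameter.

**Lemma 3.6.** *If the family is polyhedral, then $\Theta=\mathbb R^d$ and $f_\theta(x)$ is bounded on $\Theta\times C$. Moreover, for each $m$ there is $c>0$ such that $j_\alpha(\theta)\ge c\,j(2\theta)$ for all $\theta$ and all $\alpha\in\Theta^m$.*

*Proof.* Since $C$ is bounded and $\Theta$ is nonempty, $\nu$ is finite and $\Theta=\mathbb R^d$. Rescaling $\nu$ changes neither $j$ nor $j_\alpha$, so take $\nu$ to be a probability. Let $a>0$ be the smallest mass of a vertex. A linear function attains its maximum over $C$ at a vertex, so $e^{\psi(\theta)}\ge ae^{\theta\cdot x}$ for $x\in C$. Thus $f_\theta\le1/a$ and $q\le(m+1)/a$ on $C$.

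Jensen's inequality gives $\psi(2\theta)\ge2\psi(\theta)$, that is, $f_\theta^2\ge f_{2\theta}$. Write $\tilde x=(1,x)$ as a column vector. The list $B_\theta$ is obtained from $\tilde xf_\theta$ by a linear map of determinant one. Therefore

$$
j_\alpha(\theta)^2=\det\int\tilde x\tilde x^{\top}\frac{f_\theta^2}{q}\,d\nu
\ge\Big(\frac a{m+1}\Big)^{d+1}\det\int\tilde x\tilde x^{\top}f_{2\theta}\,d\nu
=\Big(\frac a{m+1}\Big)^{d+1}j(2\theta)^2 .
$$

∎

### 3.2 Posterior distributions

#### 3.2.1 Natural parameters unknown

**Theorem 3.1.** *Let $k\ge2$, and let the components of (1) belong to a regular exponential family of dimension $d$ satisfying $(H_{k+d})$. Whether the weights are known or unknown, the following are equivalent:*

- *(a) the Jeffreys prior of a single component is proper;*
- *(b) the Jeffreys posterior of the mixture is proper for every sample;*
- *(c) the Jeffreys prior of the mixture is proper;*
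- *(d) the Jeffreys posterior of the mixture is proper for at least one sample, of any size.*

*These conditions can hold only if the family is polyhedral.*

*Proof.* The likelihood is positive. By (2) and Lemma 3.3, $\pi^J(p,\cdot)$ is positive on $U_1\times\dots\times U_k$, and by (3) so is $\pi_p^J$. All the integrals concerned are therefore positive, and only their finiteness is in question.

Assume (a). Since $j_\alpha\le j$, Lemma 3.5 shows that the family is polyhedral. By Lemma 3.6 the likelihood of every sample is bounded, and by (3) the prior has finite mass. This proves (b). The prior is the posterior of the empty sample, so (b) implies (c) and (c) implies (d).

Assume (d). There is then a weight vector $p$ with

$$
\int_{\Theta^k}L(p,\boldsymbol\theta)\,\pi^J(p,\boldsymbol\theta)\,d\boldsymbol\theta<\infty. \tag{7}
$$

This follows from Tonelli's theorem when the weights are unknown, and from the first inequality in (3) when they are known. Each set $S$ in (4) is nonempty, because $k\ge2$. If $i$ is its first element, then

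$$
L\big(p,(\alpha_S,\theta)\big)\ge p_1^n\min_{\eta\in U_i}\prod_{l=1}^nf_\eta(x_l)>0\qquad(\alpha\in U,\ \theta\in\Theta).
$$

By (7), every term on the left of (4) is therefore integrable over $U\times\Theta$. Hence $j_\alpha$ is integrable for some $\alpha\in U$. By Lemma 3.5 the family is polyhedral, and by Lemma 3.6

$$
\int_{\mathbb R^d}j(\theta)\,d\theta=2^d\int_{\mathbb R^d}j(2\theta)\,d\theta\le\frac{2^d}{c}\int_{\mathbb R^d}j_\alpha(\theta)\,d\theta<\infty .
$$

This is (a). ∎

**Corollary 3.1.** *Consider a regular exponential family for which $\nu$ gives zero mass to every affine hyperplane, or has support $\mathbb N^d$, or has unbounded support with $d=1$. Then the Jeffreys posterior of the mixture is improper for every $k\ge2$ and every sample.*

*Proof.* Lemma 3.2 gives $(H_{k+d})$, and none of these families is polyhedral. ∎

The corollary covers Gaussian components in any dimension with unknown means and covariance matrices. Indeed, a hyperplane in the sufficient statistic corresponds to the zero set of a polynomial of degree at most two, which is Lebesgue null. It also covers gamma, beta, Dirichlet, nonsingular Wishart, von Mises–Fisher and Poisson components. The univariate Gaussian case is the theorem of Grazian and Robert (2015).

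Both outcomes occur among polyhedral families. The following two measures have the endpoint behaviours described by Grünwald and Harremoës (2009), and both satisfy every $(H_m)$ by Lemma 3.2.

- Let $\nu$ be Lebesgue measure on $[0,1]$ plus unit atoms at $0$ and $1$. For $\theta<0$ we have $j(\theta)^2\le\int x^2e^{\theta x}d\nu\le e^\theta+2|\theta|^{-3}$, and $j$ is even. The posterior is proper for every $k$ and every sample.
- Let $\nu=\delta_0+\sum_{i\ge1}i^{-2}\delta_{2^{-i}}$. For $2^i\le-\theta\le2^{i+1}$, the atoms at $0$ and $2^{-i}$ give $j(\theta)\ge c\,2^{-i}/i$ with $c>0$. So $j$ is not integrable, and the posterior is improper for every $k\ge2$ and every sample.

#### 3.2.2 Location parameters unknown

When the components have unknown locations, no exponential structure is needed and the divergence can be measured exactly. Consider observations in $\mathbb R^s$ with Lebesgue density

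$$
g=\sum_{i=1}^ka_i,\qquad a_i(x)=p_i(\xi)f_i(x-\mu_i\mid\xi),\qquad p_i(\xi)>0 .
$$

The locations $\mu_i\in\mathbb R^s$ are unknown. The vector $\xi$ ranges over an open set and collects any other unknown parameters, such as weights, scales or shapes. These may be shared between components, and the kernels $f_i$ may differ.

We assume that the $a_i$ are jointly measurable and that, at each parameter value, they are differentiable in $(\mu,\xi)$ for almost every $x$. We also assume that the complete-data information

$$
I^c(\xi)=\sum_i\int a_i\,u_iu_i^{\top}\,dx,\qquad u_i=\nabla_{(\mu,\xi)}\log a_i,
$$

is finite and nonsingular, where $u_i=0$ on $\{a_i=0\}$. By translation it does not depend on $\mu$. Put $\pi^c(\xi)=\{\det I^c(\xi)\}^{1/2}$.

The next lemma is a qualitative form of a known approximation. See Raim et al. (2017) for exponential families, and Cortés Oyarce and Petrache (2026) for rates in the Gaussian case.

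**Lemma 3.7.** *For fixed $\xi$, we have $\pi^J(\mu,\xi)\le\pi^c(\xi)$, and $\pi^J(\mu,\xi)\to\pi^c(\xi)$ as $\min_{i\ne h}|\mu_i-\mu_h|\to\infty$.*

*Proof.* The gradient of a nonnegative function vanishes at its zeros, so $\nabla g=\sum_ia_iu_i$ almost everywhere. The information $I$ of the mixture thus satisfies

$$
I^c-I=\sum_{i<h}\int\frac{a_ia_h}{g}(u_i-u_h)(u_i-u_h)^{\top}dx .
$$

This matrix is positive semidefinite, with trace at most $2\sum_{i\ne h}\int\min(a_i,a_h)|u_i|^2dx$. After the substitution $y=x-\mu_i$, the function $a_i|u_i|^2$ is fixed and integrable, while $a_h$ tends to zero in $L^1$ on bounded sets. Dominated convergence shows that the trace tends to zero. ∎

**Theorem 3.2.** *Let $k\ge2$ and $x_1,\dots,x_n\in\mathbb R^s$, with $n\ge1$. Let $D_R$ be the ball of radius $R$ about the origin, with volume $v_R$, and put*

$$
M_R(\xi)=\int_{D_R^k}L(\mu,\xi)\,\pi^J(\mu,\xi)\,d\mu,\qquad
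A(\xi)=\pi^c(\xi)\sum_{i=1}^kp_i(\xi)^n\int_{\mathbb R^s}\prod_{l=1}^nf_i(x_l-t\mid\xi)\,dt .
$$

*Then $\liminf_{R\to\infty}M_R(\xi)/v_R^{k-1}\ge A(\xi)$. If the kernels $f_i(\cdot\mid\xi)$ are bounded, then $A(\xi)$ is finite and*

$$
\lim_{R\to\infty}\frac{M_R(\xi)}{v_R^{k-1}}=A(\xi).
$$

*Proof.* Expand $L$ as a sum over the allocations of the observations to the components. Consider the term that allocates them all to component $i$. Its contribution to $M_R/v_R^{k-1}$ is

$$
p_i^n\int_{D_R}\prod_lf_i(x_l-\mu_i\mid\xi)\ \mathbb E\,\pi^J(\mu,\xi)\ d\mu_i,
$$

where the expectation is over the other $k-1$ locations, independent and uniform on $D_R$. For fixed $\mu_i$, all pairwise distances tend to infinity in probability. By Lemma 3.7 the expectation is at most $\pi^c(\xi)$ and tends to $\pi^c(\xi)$. Fatou's lemma gives the first claim.

If the kernels are bounded, every nonempty product of factors $f_i(x_l-\mu_i\mid\xi)$ is integrable in $\mu_i$. The $k$ terms above then converge by dominated convergence. Every other allocation leaves at most $k-2$ components empty. Since $\pi^J\le\pi^c$, it contributes $O(v_R^{k-2})$ to $M_R$. ∎

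**Corollary 3.2.** *Under these assumptions, the Jeffreys posterior is improper for every sample in each of the following cases:*

1. *one of the kernels is everywhere positive;*
2. *$f_i(x\mid\xi)=\sigma_i^{-s}h_i(x/\sigma_i)$, with unknown scales that are either separate or common.*

*Proof.* The integral over $\mu$ is infinite whenever $A(\xi)>0$. In the first case this holds for every $\xi$. In the second, choose $G\subset\{h_1>0\}$ of finite positive measure. Translation is continuous in $L^1$, so $\bigcap_l(G-x_l/\sigma_1)$ has positive measure for all large $\sigma_1$. Hence $A>0$ on a set of positive measure. ∎

For univariate Gaussian components with all parameters unknown, write $Q=\sum_l(x_l-\bar x)^2$. Theorem 3.2 then reads

$$
M_R(p,\sigma)\sim(2R)^{k-1}\Big(\prod_{i=1}^k\frac{\sqrt{2p_i}}{\sigma_i^2}\Big)\sum_{i=1}^k\frac{p_i^n\,e^{-Q/(2\sigma_i^2)}}{\sqrt n\,(2\pi\sigma_i^2)^{(n-1)/2}} .
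$$

The divergence occurs at every fixed $(p,\sigma)$, so multiplying the prior by a positive function of $(p,\sigma)$ cannot remove it. The proof also shows that, given $(p,\sigma)$, the truncated posterior allocates all the observations to one component with probability tending to one.

The first case of Corollary 3.2 includes two Gaussian components with only the means unknown. This corrects Lemma 3.5 of Grazian and Robert (2015), repeated in their 2018 paper, according to which that posterior is proper. Their calculation treats $\int\exp\{-\frac12\sum_l(x_l-\mu_1-\delta)^2\}\,d\mu_1$ as decaying in $\delta$, whereas it is constant.

## 4. Proper mixture priors with improper component priors

The implication from (c) to (a) in Theorem 3.1 is not a general property of mixtures. The first example shows that $(H_{k+d})$ cannot be replaced by $(H_k)$.

**Example 4.1.** *There is a regular exponential family with $d=3$ whose Jeffreys prior is improper, while the two-component mixture has a proper Jeffreys prior and a proper posterior for every sample from its support.*

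*Proof.* Let $\nu$ give mass $1/y!$ to $(y,0,0)$ for $y=0,1,2,\dots$, and unit mass to the four points $(0,1,1)$, $(0,-1,1)$, $(-2,0,1)$ and $(-4,0,1)$. Then $\Theta=\mathbb R^3$. The support is unbounded, so $j$ is not integrable by Lemma 3.5.

A positive multiple of a member of the family equals $v$ times a Poisson$(\lambda)$ law on the axis, and has masses $w(e^\gamma,e^{-\gamma},\lambda^{-2},\lambda^{-4})$ at the four points. Here $v,\lambda,w>0$ and $\gamma\in\mathbb R$ are free coordinates.

Consider the measures $\tau g$, where $0<\tau<1$ and $g$ is a two-component mixture. In the coordinates $(\tau,p_1,\theta_1,\theta_2)$, the volume $V_{\tau g}$ of their eight derivatives is $\tau^3\pi^J$. It suffices to show that this volume element has a finite integral. We compute it in the coordinates $(v_i,\lambda_i,w_i,\gamma_i)$, $i=1,2$, and by symmetry we take $\lambda_1<\lambda_2$.

Let $N_1,\dots,N_4\in(0,1)$ be the masses of $\tau g$ at the four points. The derivatives in $w$ and $\gamma$ are supported on these points, and $N_3,N_4$ do not depend on $\gamma$. The volume element therefore factorizes as

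$$
W\cdot\frac{|\det\partial(N_1,N_2)/\partial\gamma|}{\sqrt{N_1N_2}}\cdot\frac{|\det\partial(N_3,N_4)/\partial w|}{\sqrt{N_3N_4}},
$$

where $W$ is the volume of the derivatives in $(v,\lambda)$ restricted to the axis. All three factors are positive when $\gamma_1\ne\gamma_2$. For $W$, this follows from the linear independence of the four sequences $\lambda_i^y$, $y\lambda_i^y$. In particular $(H_2)$ holds.

Hadamard's inequality gives $W\le\prod_iv_i^{-1/2}(v_i/\lambda_i)^{1/2}=(\lambda_1\lambda_2)^{-1/2}$, and the $v_i$ range within $(0,1)$.

For fixed $w$, the map $\gamma\mapsto(N_1,N_2)$ is at most two-to-one, because $e^{\gamma_1}$ solves a nondegenerate quadratic equation. The second factor thus has integral over $\gamma$ at most $2(\int_0^1N^{-1/2}dN)^2=8$.

The determinant in the third factor is at most $\lambda_1^{-4}\lambda_2^{-2}$ in absolute value, while $N_3\ge w_2\lambda_2^{-2}$ and $N_4\ge w_1\lambda_1^{-4}$. That factor is therefore at most $\lambda_1^{-2}\lambda_2^{-1}(w_1w_2)^{-1/2}$. Since the total mass is below one, $w_1<\min(1,\lambda_1^4)$ and $w_2<\min(1,\lambda_2^2)$. The whole integral is then at most

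$$
32\int_0^\infty\!\!\int_0^\infty\frac{\min(1,\lambda_1^{-2})\min(1,\lambda_2^{-1})}{\sqrt{\lambda_1\lambda_2}}\,d\lambda_1\,d\lambda_2<\infty .
$$

The model is discrete, so the likelihood is positive and bounded, and the posterior is proper as well. ∎

The second example shows that local identifiability of every order is not sufficient outside full exponential families.

**Example 4.2.** *There is an analytic one-parameter family satisfying every $(H_m)$ whose Jeffreys prior is improper, while the Jeffreys prior and posterior of the mixture are proper for every $k\ge2$ and every sample.*

*Proof.* The sample space is the circle together with one extra point $*$, and $\nu$ is arc length plus a unit atom at $*$. Let $h(x)\propto e^{\cos x}$ be the von Mises density. For $\theta>2$, put

$$
f_\theta(*)=1-\theta^{-2},\qquad f_\theta(x)=\theta^{-2}h(x-\theta)\ \text{ on the circle}.
$$

The information is at least $\theta^{-2}\int h'^2/h$, so $j$ is not integrable.

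On the circle, $B_\theta$ spans the same space as $h(\cdot-\theta)$ and $h'(\cdot-\theta)$. No Fourier coefficient of $h$ vanishes. The sequences $e^{\mathrm ir\alpha_l}$ and $re^{\mathrm ir\alpha_l}$, $r\in\mathbb Z$, are linearly independent when the $\alpha_l$ are distinct modulo $2\pi$. Hence every $(H_m)$ holds, and $\pi^J$ is positive almost everywhere.

Let $b=\sum_ip_i\theta_i^{-2}$ and $u_i=f_{\theta_i}-\mathbf 1_{\{*\}}$. Up to constant factors, $g$ is everywhere at least $b$, while $|u_i|$ and $|\partial f_{\theta_i}|$ are at most $\theta_i^{-2}$. Both functions therefore have $\|\cdot\|_g$-norm $O(\theta_i^{-2}b^{-1/2})$. The exterior product of the $k-1$ derivatives in the weights is

$$
\bigwedge_{i<k}(u_i-u_k)=\sum_{l=1}^k\pm\bigwedge_{i\ne l}u_i .
$$

The triangle and Hadamard inequalities then give, for a constant $c_k$,

$$
\pi^J(p,\boldsymbol\theta)\le c_k\,b^{-(k-1/2)}\sum_{l=1}^kp_l\theta_l^{-2}\prod_{i\ne l}p_i\theta_i^{-4}.
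$$

In the $l$th term, set $\varepsilon_l=1/4$ and $\varepsilon_i=1+1/\{4(k-1)\}\le5/4$ for $i\ne l$. These exponents sum to $k-1/2$, so $b^{k-1/2}\ge\prod_i(p_i\theta_i^{-2})^{\varepsilon_i}$. We obtain

$$
\pi^J(p,\boldsymbol\theta)\le kc_k\prod_{i=1}^kp_i^{-1/4}\theta_i^{-3/2},
$$

which is integrable. The densities are positive and uniformly bounded, so every posterior is proper. ∎

## 5. Conclusion

For a regular exponential family satisfying $(H_{k+d})$, the Jeffreys posterior of a mixture exists exactly when the Jeffreys prior of one component is proper. When it fails to exist, no sample of any size repairs it. For bounded kernels with unknown locations and $A(\xi)>0$, the marginal likelihood given the other parameters grows like the $(k-1)$th power of the volume of the truncation region. The examples of Section 4 show that such conclusions need a lower bound on the Fisher determinant, since the complete-data upper bound can diverge while the prior is proper.

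Two questions remain open. We do not know the smallest index that can replace $k+d$ in the identifiability condition, beyond the fact that $k$ is not enough in general. We also do not know whether Theorem 3.1 extends to steep families whose natural parameter space is not open.
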